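\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inte}{\mathrm{int}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{A Variational Principle and the Product Rule\\ for Invariance Pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract: }For discrete-time control systems with Lipschitz transition maps, a strongly invariant compact set of finite box dimension and a potential that is bounded below, the inner invariance pressure is shown to be the maximum of metric invariance pressures over all probability measures on this set, and to be additive under products. No controllability is assumed. For maps with H\"older exponent $\alpha$ both statements hold up to an error $\log(1/\alpha)$, and this is sharp: for every $h>0$ there is a scalar H\"older system such that any number of independent copies together have inner invariance entropy $h$, while all metric entropies vanish. In continuous time, additivity of the strict invariance entropy fails in the same way for a smooth system with a fractal target set.

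\section{Introduction}

The inner invariance entropy $h_{inv,int}(Q)$ is the smallest data rate above which a control system can be kept in the interior of a compact set $Q$, cf.\ Nair, Evans, Mareels and Moran \cite{NEMM}, Colonius, Kawan and Nair \cite{CKN} and Kawan \cite{Kawan}. Colonius, Santana and Cossich \cite{CSC} added a potential $f$ on the control range. They obtained the inner invariance pressure $P_{int}(f,Q)$ and studied how far it behaves like topological pressure. As they point out, the analogy is limited by the lack of separated sets. Both quantities are infima over families of controls, and there is no dual object that yields sharp lower bounds.

Two basic problems depend on such lower bounds. The first is to find a variational principle. Its importance was stressed by Colonius \cite{Col}, who studied a metric invariance entropy bounded above by the topological one. Wang, Huang and Sun \cite{WHS} and Yang, Chen, Yang and Zhou \cite{YCYZ} proved principles in the style of Feng and Huang \cite{FH} for a fixed invariant partition consisting of clopen sets; see Zhong \cite{Zhong} and Nie, Wang and Huang \cite{NWH} for further variants. However, the minimal data rate is an infimum over all partitions, and a connected set has no nontrivial clopen partition.

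The second problem is whether the data rates of independent plants add up. For linear systems see Kawan and Delvenne \cite{KD}. A general product rule is stated in \cite[Proposition 15]{CSC}, but the argument given there yields only one inequality (cf.\ Remark \ref{gap}).

We show that the two problems are equivalent and determine the regularity needed for a positive answer. For a probability measure $\nu$ on $Q$, not required to be invariant, the metric invariance pressure $P_\nu(f,Q)$ is the growth rate of the least value of ``Shannon entropy plus mean potential'' among all feedbacks. Suppose that $f$ is bounded below and that $Q$ is strongly invariant with finite upper box dimension. The main result (Theorem \ref{main}) states that for transition maps with H\"older exponent $\alpha\in(0,1]$
\begin{equation}\label{intro}
\max_\nu P_\nu(f,Q)\le P_{int}(f,Q)\le\max_\nu P_\nu(f,Q)+\log\frac1\alpha .
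\end{equation}
Thus the variational principle holds for all Lipschitz systems on manifolds, without controllability, hyperbolicity or invertibility. Even without any regularity, the maximum exists and equals the pressure per plant when many copies are controlled jointly (Theorem \ref{prod}). In the Lipschitz case we deduce the product rule, a description of the entropy by separated sets when the control range is finite, and a data rate theorem for noisy channels.

The upper bound in (\ref{intro}) is attained for every $\alpha<1$ (Theorem \ref{example}). We construct a system on the real line with entropy $h=\log(1/\alpha)$ such that a million independent copies need no higher data rate than a single one. In particular, the product rule is false for general continuous systems.

The positive results rest on fractional covers. We use the greedy algorithm of Lov\'asz \cite{Lov} and Chv\'atal \cite{Chv}, and Howroyd's idea \cite{How} of obtaining Frostman measures by duality. For finite set systems, the relation between products and fractional covers is due to McEliece and Posner \cite{MP} and Berge and Simonovits \cite{BS}; its counterpart in communication complexity is in Feder et al.\ \cite{FKNN}. The difficulty for control systems is that the number of states which are distinguished by the controls of length $n$ may grow doubly exponentially in $n$. This is excluded by the Lipschitz condition in finite dimension, and it is exploited in the counterexample.

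Section \ref{S2} introduces metric invariance pressure and proves (\ref{intro}). Section \ref{S3} treats products and the other consequences. Section \ref{S4} contains the counterexample. Section \ref{S5} discusses outer invariance pressure and strict invariance entropy in continuous time.

\section{A variational principle for discrete-time systems}\label{S2}

In Sections \ref{S2} to \ref{S4} we consider systems
\begin{equation}\label{sys}
x_{k+1}=F(x_k,u_k),\qquad u_k\in U,
\end{equation}
where $(X,d)$ is a metric space, $U$ is a topological space and each $F_u:=F(\cdot,u):X\to X$ is continuous. The set $Q\subset X$ is nonempty, compact and strongly invariant, i.e., every $x\in Q$ admits $u\in U$ with $F_u(x)\in\inte Q$. The potential $f\in C(U,\R)$ is bounded below. We write $\mathcal M(Q)$ for the set of Borel probability measures on $Q$. Logarithms are natural.

\subsection{Fractional and metric invariance pressure}

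Let $U^+:=\bigcup_{n\ge1}U^n$. For a word $w=(u_0,\dots,u_{n-1})$ of length $|w|=n$ let $\varphi(j,x,w)$, $0\le j\le n$, be the solution of (\ref{sys}) starting in $x$. Put $F_w:=\varphi(n,\cdot,w)$, $Sf(w):=\sum_if(u_i)$ and
\[
Q(w):=\{x\in Q;\ \varphi(j,x,w)\in\inte Q\text{ for }j=1,\dots,n\}.
\]
These sets are open in $Q$, and concatenations satisfy
\begin{equation}\label{concat}
Q(vw)=Q(v)\cap F_v^{-1}(Q(w)),\qquad F_v(Q(v))\subset Q.
\end{equation}
A set $\mathcal S\subset U^n$ is strongly $(n,Q)$-spanning if the sets $Q(w)$, $w\in\mathcal S$, cover $Q$. Let $a_n(f,Q)$ be the infimum of $\sum_{w\in\mathcal S}e^{Sf(w)}$ over all finite sets of this kind. By \cite[Propositions 5 and 6]{CSC}, the inner invariance pressure is
\[
P_{int}(f,Q)=\lim_{n\to\infty}\frac1n\log a_n(f,Q)=\inf_{n\ge1}\frac1n\log a_n(f,Q),
\]
and $h_{inv,int}(Q)=P_{int}(\mathbf 0,Q)$.

We need some terminology for a family $(A_i)_{i\in I}$ of subsets of a nonempty set $Z$ with costs $\gamma_i>0$. The cost of a finite subcover is the sum of the costs of its members. A \emph{fractional cover} is a family of numbers $c_i\ge0$, only finitely many of them positive, with $\sum_ic_i\one_{A_i}\ge1$ on $Z$. Its cost is $\sum_ic_i\gamma_i$.

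\begin{definition}
A fractional cover of length $n$ is a fractional cover of $Q$ by the sets $Q(w)$, $w\in U^n$, with costs $e^{Sf(w)}$. Let $a_n^*(f,Q)$ be the infimum of the costs of these covers. The \textbf{fractional invariance pressure} is
\[
P^*(f,Q):=\lim_{n\to\infty}\frac1n\log a_n^*(f,Q)=\inf_{n\ge1}\frac1n\log a_n^*(f,Q).
\]
\end{definition}

If $c$ and $c'$ are fractional covers of lengths $n$ and $k$, then by (\ref{concat}) the map $vw\mapsto c(v)c'(w)$ is a fractional cover of length $n+k$, and the costs multiply. Hence the limit exists and equals the infimum. Moreover, $e^{n\inf f}\le a_n^*\le a_n<\infty$, so that
\[
\inf f\le P^*(f,Q)\le P_{int}(f,Q)<\infty.
\]

A \emph{feedback of length $n$} is a Borel map $G:Q\to U^n$ with finitely many values such that $x\in Q(G(x))$ for all $x\in Q$. Its entropy for $\nu\in\mathcal M(Q)$ is $H_\nu(G):=-\sum_w\nu(G^{-1}(w))\log\nu(G^{-1}(w))$.

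\begin{definition}
For $\nu\in\mathcal M(Q)$ let
\[
J_n(\nu,f):=\inf\Big\{H_\nu(G)+\int Sf(G(x))\,d\nu(x);\ G\text{ a feedback of length }n\Big\}.
\]
The \textbf{metric invariance pressure} of $\nu$ is $P_\nu(f,Q):=\limsup_{n}\frac1nJ_n(\nu,f)$.
\end{definition}

For $f=\mathbf 0$ this is the rate of information needed for invariance when the initial state has distribution $\nu$. The definition is patterned on Romagnoli's entropy of an open cover \cite{Rom}. Entropy and potential have to be minimized together. Indeed, a supremum of affine functions of $f$ is convex, whereas $P_{int}(f,Q)=\inf f$ in \cite[Example 7]{CSC}.

The next two lemmas contain the combinatorics we need. Part (i) of the first is from \cite{Lov,Chv}, and part (ii) is a weighted form of the greedy estimate for minimum entropy covers, cf.\ \cite{CFJ}.

\begin{lemma}\label{greedy}
Suppose that $(A_i)_{i\in I}$ admits a fractional cover of $Z$ with cost $a$.

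(i) If $Z$ is finite, there is a subcover with cost at most $a(1+\log\#Z)$.

(ii) If $\nu$ is a probability measure on $Z$ and the $A_i$ are measurable, there is a measurable map $G:Z\to I$ with finitely many values such that $z\in A_{G(z)}$ for all $z$ and $H_\nu(G)+\int\log\gamma_{G(z)}\,d\nu(z)\le1+\log a$.
\end{lemma}

\begin{proof}
We may assume that $I$ is finite. In case (i) let $\nu$ be the uniform distribution. Put $R_0:=Z$. If $r_j:=\nu(R_j)>0$, then
\[
\sum_ic_i\,\nu(A_i\cap R_j)\ge r_j=\sum_ic_i\gamma_i\,r_j/a.
\]
Hence there is $i_j$ with $p_j:=\nu(A_{i_j}\cap R_j)\ge\gamma_{i_j}r_j/a$. Put $R_{j+1}:=R_j\setminus A_{i_j}$, so that $p_j=r_j-r_{j+1}$. The indices $i_j$ are distinct, and so the procedure ends with a null set.

In case (i) this set is empty, and the chosen sets have total cost at most $a\sum_jp_j/r_j\le a\sum_{l=1}^{\#Z}1/l$.

In case (ii) let $G:=i_j$ on $A_{i_j}\cap R_j$. On the remaining null set let $G(z)$ be the first index $i$ with $z\in A_i$. Then
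\[
\sum_jp_j\log\frac{\gamma_{i_j}}{p_j}\le\log a-\sum_j(r_j-r_{j+1})\log r_j\le\log a-\int_0^1\log r\,dr=\log a+1,
\]
as claimed.
\end{proof}

\begin{lemma}\label{dual}
Let the $A_i$ be open subsets of $Q$, and suppose that every fractional cover of $Q$ by these sets has cost at least $1$. Then there is $\nu\in\mathcal M(Q)$ with $\nu(A_i)\le\gamma_i$ for all $i\in I$.
\end{lemma}

\begin{proof}
Since $A_i$ is open, the set $\{\nu;\ \nu(A_i)\le\gamma_i\}$ is weak$^*$ closed. By compactness of $\mathcal M(Q)$ we may therefore assume that $I$ is finite. Choose a finite set $Z\subset Q$ on which $x\mapsto(\one_{A_i}(x))_{i\in I}$ takes all its values. The minimax theorem for matrix games gives
\[
v:=\min_{\nu\in\mathcal M(Z)}\max_{i}\frac{\nu(A_i)}{\gamma_i}=\max_q\min_{z\in Z}\sum_i\frac{q_i}{\gamma_i}\one_{A_i}(z),
\]
where $q$ runs through the probability vectors on $I$. If $v>1$, an optimal $q$ yields the fractional cover $c_i:=q_i/(v\gamma_i)$ of $Q$ with cost $1/v<1$. Hence $v\le1$.
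\end{proof}

\begin{theorem}\label{frostman}
There is $\nu_f\in\mathcal M(Q)$ such that
\begin{equation}\label{gibbs}
\nu_f(Q(w))\le e^{Sf(w)-|w|P^*(f,Q)}\quad\text{for all }w\in U^+.
\end{equation}
Furthermore, $P^*(f,Q)=P_{\nu_f}(f,Q)=\max_{\nu\in\mathcal M(Q)}P_\nu(f,Q)$.
\end{theorem}

\begin{proof}
Denote the right-hand side of (\ref{gibbs}) by $\gamma(w)$, so that $\gamma(vw)=\gamma(v)\gamma(w)$. We apply Lemma \ref{dual} to the sets $Q(w)$, $w\in U^+$, with costs $\gamma(w)$. Suppose that a fractional cover $c$ has cost $t<1$. Let $\mathcal W$ be its support and $\ell$ the maximal length of a word in $\mathcal W$.

Let $T_n$ be the set of all tuples $(w_1,\dots,w_j)$, $j\ge1$, of words in $\mathcal W$ with $|w_1\cdots w_{j-1}|<n\le|w_1\cdots w_j|$. We claim that
\begin{equation}\label{stop}
\sum_{T_n}c(w_1)\cdots c(w_j)\one_{Q(w_1\cdots w_j)}\ge1\quad\text{on }Q.
\end{equation}
To see this, fix $x\in Q$ and group the terms according to $w_1$. If $|w_1|\ge n$, the group contributes $c(w_1)\one_{Q(w_1)}(x)$. If $|w_1|<n$, it contributes at least this much, by (\ref{concat}) and the claim for $n-|w_1|$ at the point $F_{w_1}(x)$. So (\ref{stop}) follows by induction on $n$.

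Now truncate each word $w_1\cdots w_j$ to its first $n$ letters. This does not decrease the set $Q(\cdot)$. It multiplies $\gamma$ by at most a constant $K$ independent of $n$, since only finitely many suffixes can be removed. All tuples in $T_n$ have $j\ge n/\ell$, and therefore
\[
1\le e^{-nP^*(f,Q)}a_n^*(f,Q)\le K\sum_{j\ge n/\ell}t^j .
\]
This is false for large $n$. Thus Lemma \ref{dual} provides $\nu_f$.

If $G$ is a feedback of length $n$, then $G^{-1}(w)\subset Q(w)$. By (\ref{gibbs}),
\[
-\log\nu_f(G^{-1}(w))+Sf(w)\ge nP^*(f,Q).
\]
Averaging over $w$ gives $J_n(\nu_f,f)\ge nP^*(f,Q)$. On the other hand, Lemma \ref{greedy}(ii) gives $J_n(\nu,f)\le1+\log a_n^*(f,Q)$ for every $\nu\in\mathcal M(Q)$.
\end{proof}

\subsection{Comparison with inner invariance pressure}

\begin{definition}
The \textbf{H\"older exponent} of system (\ref{sys}) on $Q$ is the supremum of all $\beta\in(0,1]$ such that each restriction $F_u|_Q$ is $\beta$-H\"older, with a constant that may depend on $u$. The system is \textbf{regular} on $Q$ if this exponent is $1$ and $Q$ has finite upper box dimension.
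\end{definition}

In particular, a system on a finite-dimensional Riemannian manifold with locally Lipschitz maps $F_u$ is regular. Nothing is required of the dependence on $u$.

\begin{theorem}\label{main}
If $Q$ has finite upper box dimension and the system has H\"older exponent $\alpha>0$ on $Q$, then
\[
P^*(f,Q)\le P_{int}(f,Q)\le P^*(f,Q)+\log\frac1\alpha .
\]
In particular, for a regular system the variational principle
\begin{equation}\label{VP}
P_{int}(f,Q)=\max_{\nu\in\mathcal M(Q)}P_\nu(f,Q)
\end{equation}
holds, and (\ref{gibbs}) is valid with $P_{int}(f,Q)$ in place of $P^*(f,Q)$.
\end{theorem}

\begin{proof}
By Theorem \ref{frostman}, only the upper bound remains to be shown. Fix $\beta\in(0,\alpha)$ and a fractional cover $c$ of length $\tau$ with cost $a$.

\underline{Step 1:} We introduce a safety margin. With $\mathrm{dist}(\cdot,\emptyset):=\infty$, let
\[
Q_\eps(w):=\{x\in Q;\ \mathrm{dist}(\varphi(i,x,w),X\setminus Q)>\eps\text{ for }i=1,\dots,|w|\}.
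\]
These sets are open in $Q$ and increase to $Q(w)$ as $\eps\downarrow0$. Since $c$ has finite support, the sets $\{x\in Q;\ \sum_wc(w)\one_{Q_\eps(w)}(x)\ge1\}$ are open in $Q$ and increase to $Q$. By compactness, one of them equals $Q$. Fix such an $\eps\in(0,1)$.

The sets $Q_\eps(w)$ also satisfy (\ref{concat}). Hence for $n=j\tau$ the $j$-fold concatenation of $c$ is a fractional cover of $Q$ by sets $Q_\eps(w)$, $w\in U^n$, with cost $a^j$. It uses only the finitely many control values occurring in $c$. Let $L\ge1$ be a common $\beta$-H\"older constant for the corresponding maps $F_u|_Q$.

\underline{Step 2:} We reduce the problem to finitely many states. Put
\[
\delta_n:=(\eps L^{-n})^{\beta^{-n}}<1.
\]
Let $w$ be one of the words from Step 1, let $z\in Q_\eps(w)$, and let $x\in Q$ with $d(x,z)\le\delta_n$. Induction on $i=1,\dots,n$ shows that
\[
d(\varphi(i,x,w),\varphi(i,z,w))\le L^i\delta_n^{\beta^i}\le L^n\delta_n^{\beta^n}=\eps
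\quad\text{and}\quad\varphi(i,x,w)\in\inte Q.
\]
Here the second assertion follows from the first, and it allows us to apply the H\"older estimate in the next step. Thus $x\in Q(w)$.

Since $Q$ has finite upper box dimension, it contains a $\delta_n$-dense finite set $Z_n$ with
\[
1+\log\#Z_n\le K\,(1+\log(1/\delta_n))\le K'n\beta^{-n},
\]
where $K$ and $K'$ do not depend on $n$.

\underline{Step 3:} By Lemma \ref{greedy}(i), some of the sets $Q_\eps(w)$ from Step 1 cover $Z_n$ with cost at most $K'n\beta^{-n}a^j$. By Step 2, the corresponding words form a strongly $(n,Q)$-spanning set. Letting $j\to\infty$, we obtain
\[
P_{int}(f,Q)\le\frac1\tau\log a+\log\frac1\beta .
\]
It remains to take the infimum over $c$ and $\tau$ and to let $\beta\uparrow\alpha$.
\end{proof}

\begin{remark}
Consider an invariant partition with time step $\tau$ whose controls keep the system in $\inte Q$. Each of its cylinder sets of order $n$ lies in some $Q(w)$ with $|w|=n\tau$. For a regular system, (\ref{gibbs}) therefore shows that the local entropies of the single measure $\nu_{\mathbf 0}$, as considered in \cite{WHS}, are at least $h_{inv,int}(Q)$ at every point and for all these partitions simultaneously.
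\end{remark}

\section{Products and further properties}\label{S3}

The product of two systems of the form (\ref{sys}) has state space $X_1\times X_2$ with the maximum metric, control range $U_1\times U_2$ and potential $(f_1\times f_2)(u_1,u_2):=f_1(u_1)+f_2(u_2)$. One has
\[
(Q_1\times Q_2)(v,w)=Q_1(v)\times Q_2(w).
\]
For $k$ copies of one system we write $Q^k$ and $f^{\times k}$. We begin with a weighted version of an inequality from \cite{MP,BS}.

\begin{lemma}\label{slice}
Let $(A_i)$ and $(A_j')$ be families with costs $\gamma_i$ and $\gamma_j'$ that admit finite subcovers of $Z$ and $Z'$, respectively. Let $a$ and $a'>0$ be the infima of the costs of these subcovers, and let $a^*$ be the infimum for the fractional covers of $Z$. Then the infimum $a^\times$ for the subcovers of $Z\times Z'$ by the sets $A_i\times A_j'$ with costs $\gamma_i\gamma_j'$ satisfies $a^*a'\le a^\times\le aa'$.
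\end{lemma}

\begin{proof}
Products of subcovers give the upper bound. Now let $\mathcal S$ be the set of pairs $(i,j)$ of any finite subcover of $Z\times Z'$. For $z\in Z$, the sets $A_j'$ with $(i,j)\in\mathcal S$ and $z\in A_i$ cover $Z'$. Hence $c_i:=\frac1{a'}\sum_{j:(i,j)\in\mathcal S}\gamma_j'$ is a fractional cover of $Z$. Its cost is the cost of $\mathcal S$ divided by $a'$.
\end{proof}

The following theorem needs no regularity assumption.

\begin{theorem}\label{prod}
For systems of the form (\ref{sys}) the following assertions hold.

(i) $P^*(f_1\times f_2,Q_1\times Q_2)=P^*(f_1,Q_1)+P^*(f_2,Q_2)$.

(ii) $P^*(f_1,Q_1)\le P_{int}(f_1\times f_2,Q_1\times Q_2)-P_{int}(f_2,Q_2)\le P_{int}(f_1,Q_1)$.

(iii) $\lim_{k\to\infty}\frac1kP_{int}(f^{\times k},Q^k)=P^*(f,Q)=\max_\nu P_\nu(f,Q)$.
\end{theorem}

\begin{proof}
(i) The product of two fractional covers of length $n$ is a fractional cover of $Q_1\times Q_2$, which gives ``$\le$''. Conversely, integrate the defining inequality of a fractional cover of $Q_1\times Q_2$ with respect to $\nu_{f_1}\otimes\nu_{f_2}$. By (\ref{gibbs}), its cost is at least $e^{nP^*(f_1,Q_1)+nP^*(f_2,Q_2)}$.

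(ii) This follows from Lemma \ref{slice}.

(iii) By (i), $P_{int}(f^{\times k},Q^k)\ge kP^*(f,Q)$. Let $c$ be a fractional cover of length $\tau$ with cost $a$, supported by $M$ words. Choose $Z\subset Q$ with $\#Z\le2^M$ such that every point of $Q$ belongs to the same sets $Q(w)$, $c(w)>0$, as some point of $Z$. Apply Lemma \ref{greedy}(i) to $Z^k$ and the $k$-fold product of $c$. The resulting subcover covers all of $Q^k$, hence
\[
P_{int}(f^{\times k},Q^k)\le\frac1\tau\log a_\tau(f^{\times k},Q^k)\le\frac k\tau\log a+\frac1\tau\log(1+kM\log2).
\]
Divide by $k$, let $k\to\infty$, and take the infimum over $c$ and $\tau$.
\end{proof}

\begin{corollary}\label{equiv}
For given $F$, $Q$ and $f$ the following properties are equivalent.

(a) The variational principle (\ref{VP}) holds.

(b) $P_{int}(f\times f_2,Q\times Q_2)=P_{int}(f,Q)+P_{int}(f_2,Q_2)$ for every second system.

(c) $P_{int}(f^{\times k},Q^k)=kP_{int}(f,Q)$ for all $k\in\mathbb N$.

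They hold for every regular system. If $Q$ has finite upper box dimension and the H\"older exponent is $\alpha>0$, then the two sides in (b) differ by at most $\log(1/\alpha)$.
\end{corollary}

\begin{proof}
Theorem \ref{prod}(ii) shows that (a) implies (b). Induction gives (c) from (b), and Theorem \ref{prod}(iii) gives (a) from (c). The remaining assertions follow from Theorems \ref{main} and \ref{prod}(ii).
\end{proof}

\begin{remark}\label{gap}
The proof of \cite[Proposition 15]{CSC} considers only spanning sets of the form $\mathcal S_1\times\mathcal S_2$. Other spanning sets can be smaller. If every point lies in at least two of three proper subsets $A_1,A_2,A_3$, then two of them are needed for a cover, while the three sets $A_i\times A_i$ cover the square.
\end{remark}

Next we show that the measure $\nu_{\mathbf 0}$ supplies separated sets. A tuple $(x_1,\dots,x_N)\in Q^N$ is called \emph{$(n,\ell)$-separated} if each set $Q(w)$, $w\in U^n$, contains $x_i$ for at most $\ell$ indices $i$. Let $s_n(\ell,Q)$ be the maximal $N$ for which such a tuple exists. The parameter $\ell$ plays the role of the list size in Elias \cite{Elias}.

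\begin{corollary}
If the system is regular and $U$ is finite, then
\[
h_{inv,int}(Q)=\lim_{\ell\to\infty}\limsup_{n\to\infty}\frac1n\log s_n(\ell,Q).
\]
\end{corollary}

\begin{proof}
Write $h:=h_{inv,int}(Q)$ and $m:=\#U$. Clearly $1\le s_n(\ell,Q)\le\ell\,a_n(\mathbf 0,Q)$. Draw $N$ points independently according to $\nu_{\mathbf 0}$. By (\ref{gibbs}), the probability that $\ell+1$ of them lie in a common set $Q(w)$ is at most $m^n(Ne^{-nh})^{\ell+1}$. This is less than $1$ if $N<e^{nh}m^{-n/(\ell+1)}$. Hence the limit superior lies between $h-\frac{\log m}{\ell+1}$ and $h$.
\end{proof}

Finally, let the control loop be closed over a memoryless channel with finite alphabets, transition probabilities $p(y|s)$ and Shannon capacity $C$, which is used once per time step. In a \emph{scheme}, coder and controller share a random variable $\xi$ that is independent of $x_0$ and of the channel noise. The channel input $s_k$ is a function of $(x_0,\xi,y_0,\dots,y_{k-1})$, and $u_k$ is a function of $(\xi,y_0,\dots,y_k)$. The inputs and the resulting states are required to be measurable in these data. Strong converses of channel coding were used for related control problems by Kawan and Y\"uksel \cite{KY}. The variational principle gives the exact threshold for our problem.

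\begin{corollary}\label{channel}
Let the system be regular and put $h:=h_{inv,int}(Q)$.

(i) If $C<h$, there is $\kappa>0$ such that for $x_0$ distributed according to $\nu_{\mathbf 0}$ every scheme satisfies $\Pr(x_1,\dots,x_n\in\inte Q)\le2e^{-\kappa n}$ for all $n$.

(ii) If $C>h$, there are a scheme and $p_0>0$ such that for every $x_0\in Q$ one has $\Pr(x_k\in\inte Q\text{ for all }k\ge1)\ge p_0$.
\end{corollary}

\begin{proof}
(i) There is a probability vector $q$ on the output alphabet with $\sum_yp(y|s)\log\frac{p(y|s)}{q(y)}\le C$ for all $s$, cf.\ Gallager \cite[Theorem 4.5.1]{Gal}. Put $\delta:=(h-C)/2$ and $\Lambda_n:=\sum_{k<n}\log\frac{p(y_k|s_k)}{q(y_k)}$. The summands are almost surely bounded, and their conditional means are at most $C$. By Azuma's inequality, $\Pr(\Lambda_n>n(C+\delta))\le e^{-\kappa'n}$, where $\kappa'>0$ depends only on the channel and on $\delta$.

Given $(x_0,\xi)$, an output string $\mathbf y$ with $\Lambda_n\le n(C+\delta)$ has probability at most $e^{n(C+\delta)}q^{\otimes n}(\mathbf y)$. The control word $w(\xi,\mathbf y)$ does not depend on $x_0$. Hence (\ref{gibbs}) yields
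\[
\Pr(x_1,\dots,x_n\in\inte Q)\le e^{-\kappa'n}+e^{n(C+\delta)}\,\mathbb E\sum_{\mathbf y}q^{\otimes n}(\mathbf y)\,\nu_{\mathbf 0}\big(Q(w(\xi,\mathbf y))\big)\le e^{-\kappa'n}+e^{-\delta n}.
\]

(ii) Choose a feedback of length $\tau$ with $M$ values such that $\frac1\tau\log M<C$. By iterating it, the coder computes from $x_0$ a sequence of these words whose concatenation keeps $x_0$ in $\inte Q$. Divide time into stages of lengths $j\tau$, $j=j_0,j_0+1,\dots$. During the stage of length $j\tau$ the coder transmits the $j+1$ words needed in the next stage.

For large $j_0$, all transmission rates are bounded by a number less than $C$. Below capacity there are block codes whose maximal error probability decays exponentially in the block length \cite[Section 5.6]{Gal}. So for large $j_0$ the error probabilities have sum less than $1/2$. In the first stage the controller guesses the $j_0$ words uniformly, using $\xi$. Thus one can take $p_0=M^{-j_0}/2$.
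\end{proof}

\section{Systems with nonadditive invariance entropy}\label{S4}

In this section we show that Theorem \ref{main} and Corollary \ref{equiv} are sharp for every H\"older exponent $\alpha\in(0,1)$.

\begin{theorem}\label{example}
Let $h>0$ and $\eta\in(0,1)$. There is a system of the form (\ref{sys}) on $X=\R$ with finite control range such that each $F_u$ is $\beta$-H\"older for all $\beta\in(0,e^{-h})$, the interval $Q=[-1,2]$ is strongly invariant, and the following assertions hold.

(i) $h_{inv,int}(Q^k)=h$ for every $k\in\mathbb N$.

(ii) $P_\nu(\mathbf 0,Q)=0$ for every $\nu\in\mathcal M(Q)$.

(iii) For every $x_0\in Q$, independent uniformly distributed control values keep $x_k$ in $\inte Q$ for all $k\ge1$ with probability at least $1-\eta$.
\end{theorem}

By (i), (ii) and Theorem \ref{main}, the H\"older exponent is exactly $e^{-h}$. The idea is to let the state encode a set of forbidden control words. This set will be thin enough to be missed by a random control, but it can be placed so that it blocks any given small family of controls.

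Put $b:=e^h$, choose an integer $m>b$ with
\begin{equation}\label{m}
\frac1m+\frac{2b}{m-b}\le\eta,
\end{equation}
and let $U:=\{1,\dots,m\}$. For $W\subset U^+$ and a possibly empty word $v$ put $v^{-1}W:=\{w\in U^+;\ vw\in W\}$. We call $W$ \emph{sparse} if
\[
\#(v^{-1}W\cap U^l)\le b^l\quad\text{for all words }v\text{ and all }l\ge1.
\]
The set $\mathcal T$ of all sparse sets is compact in the product topology of $\{0,1\}^{U^+}$, and $W\in\mathcal T$ implies $v^{-1}W\in\mathcal T$. A finite or infinite word \emph{avoids} $W$ if none of its finite prefixes belongs to $W$. Part (ii) of the next lemma is a stopping time argument of Calder\'on--Zygmund type.

\begin{lemma}\label{sparse}
(i) For $W\in\mathcal T$, a uniformly random sequence in $U$ avoids $W$ with probability at least $1-b/(m-b)$.

(ii) If $\mathcal S\subset U^n$ and $\#\mathcal S<b^n$, there is $W\in\mathcal T$ that is avoided by no word in $\mathcal S$.
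\end{lemma}

\begin{proof}
(i) The prefix of length $l$ lies in $W$ with probability at most $(b/m)^l$. Sum over $l\ge1$.

(ii) For $|v|\le n$ let $N(v)$ be the number of words in $\mathcal S$ with prefix $v$. Call $v$ heavy if $N(v)\ge b^{n-|v|}$. The empty word is not heavy, while every word in $\mathcal S$ is heavy. Let $W$ be the set of heavy words without a heavy proper prefix. Then $W\subset U^+$, and every word in $\mathcal S$ has a prefix in $W$. If $v^{-1}W\cap U^l$ is nonempty, then $v$ is not heavy, and hence
\[
\#(v^{-1}W\cap U^l)\cdot b^{n-|v|-l}\le N(v)<b^{n-|v|}.
\]
Thus $W$ is sparse.
\end{proof}

\begin{proof}[Proof of Theorem \ref{example}]
\underline{Step 1:} We embed $\mathcal T$ into $[0,1]$. Let $M_l$ be the number of subsets of $U^l$ with at most $b^l$ elements, and put $B:=\log(2m+2)$. Then
\[
2M_l\le2(m^l+1)^{b^l}\le e^{Blb^l}.
\]
Define $\rho_l:=e^{-Bl^2b^l}$ for $l\ge0$ and $\sigma_l:=e^{-Bl(l-1)b^l}$ for $l\ge1$. These sequences decrease, and $2M_l\rho_l\le\sigma_l\le\rho_{l-1}$.

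Label the above subsets by $0,\dots,M_l-1$, let $d_l(W)$ be the label of $W\cap U^l$, and put
\[
\pi(W):=\sum_{l\ge1}2d_l(W)\rho_l .
\]
For $l\ge0$ the tail satisfies $\sum_{j>l}2d_j(W)\rho_j\le\sum_{j>l}(\rho_{j-1}-\rho_j)=\rho_l$. Hence $\pi(W)\in[0,1]$. Moreover, if $l$ is the least length of a word on which $W$ and $W'$ disagree, then
\begin{equation}\label{dist}
\rho_l\le|\pi(W)-\pi(W')|\le\sigma_l .
\end{equation}
So $\pi$ is a homeomorphism onto a compact set $\mathcal K\subset[0,1]$. This set has Lebesgue measure zero, since $M_1\cdots M_l\,\rho_l\le2^{-l}$.

\underline{Step 2:} On $\mathcal K$ define
\[
F_u(\pi(W)):=\begin{cases}\pi(u^{-1}W)&\text{if }u\notin W,\\3&\text{if }u\in W.\end{cases}
\]
Then for all $w\in U^+$
\begin{equation}\label{avoid}
\pi(W)\in Q(w)\quad\text{if and only if}\quad w\text{ avoids }W.
\end{equation}
Suppose that $W$ and $W'$ first disagree at length $l\ge2$. Then they contain the same words of length one, and $u^{-1}W$ and $u^{-1}W'$ agree at all lengths below $l-1$. By (\ref{dist}), the images of $\pi(W)$ and $\pi(W')$ under $F_u$ have distance at most $\sigma_{l-1}$, while the points themselves have distance at least $\rho_l$. Since $F_u$ is bounded and
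\[
\frac{\log\sigma_{l-1}}{\log\rho_l}=\frac{(l-1)(l-2)}{l^2\,b}\longrightarrow\frac1b\quad\text{for }l\to\infty,
\]
the map $F_u$ is $\beta$-H\"older on $\mathcal K$ for every $\beta<1/b$, say with constant $L_\beta$.

\underline{Step 3:} We extend the maps to $\R$, changing one of them at a time. On the two unbounded components of $\R\setminus\mathcal K$, extend $F_u$ by its value at the endpoint. Divide each bounded component $(p,q)$ into $m$ consecutive intervals $E_1,\dots,E_m$ of equal length. Let $F_u$ be equal to $F_u(p)$ to the left of $E_u$, equal to $F_u(q)$ to the right of $E_u$, and interpolate affinely on $E_u$. For $x,x'\in[p,q]$ one finds
\[
|F_u(x)-F_u(x')|\le m\frac{|x-x'|}{q-p}L_\beta(q-p)^\beta\le mL_\beta|x-x'|^\beta .
\]
Any interval splits into at most three intervals, each of which has its endpoints in $\mathcal K$ or lies in the closure of one component. Hence $F_u$ is $\beta$-H\"older on $\R$.

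By construction, for every $x\in\R$ there are $p,q\in\mathcal K$ such that $F_u(x)\in\{F_u(p),F_u(q)\}$ for all $u$ with at most one exception. Suppose that a control sequence does not begin with the exceptional value and that it avoids both $\pi^{-1}(p)$ and $\pi^{-1}(q)$. Then it keeps $x$ in $\mathcal K\subset\inte Q$ from time $1$ on. Lemma \ref{sparse}(i) and (\ref{m}) now give (iii). In particular, $Q$ is strongly invariant.

\underline{Step 4:} By (iii), the constant $c(w):=m^{-n}/(1-\eta)$ is a fractional cover of length $n$ with cost $1/(1-\eta)$ for $f=\mathbf 0$. Hence $P^*(\mathbf 0,Q)=0$, and Theorem \ref{frostman} gives (ii).

By Theorem \ref{prod}(i), also $P^*(\mathbf 0,Q^k)=0$. The product of $k$ copies is again $\beta$-H\"older for all $\beta<1/b$. Thus Theorem \ref{main} yields $h_{inv,int}(Q^k)\le\log b$.

On the other hand, Lemma \ref{sparse}(ii) and (\ref{avoid}) show that every strongly $(n,Q)$-spanning set has at least $b^n$ elements. The same is true for $Q^k$, since the projection of a spanning set to the first factor is spanning. This proves (i).
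\end{proof}

\begin{remark}
Finite dimension cannot be omitted from Theorem \ref{main}. Let $X:=\mathcal T\cup\{*\}$ and $Q:=\mathcal T$. Put $d(W,*):=1$, and $d(W,W'):=2^{-l}$ if $W$ and $W'$ first disagree at length $l$. Define $F_u(W):=u^{-1}W$ for $u\notin W$, and let $F_u$ take the value $*$ at all other points. These maps have Lipschitz constant $2$. Nevertheless, Lemma \ref{sparse} gives $P^*(\mathbf 0,Q)=0$ and $h_{inv,int}(Q)\ge h$.
\end{remark}

\section{Continuous-time systems}\label{S5}

We now turn to the two notions considered in \cite[Section 4]{CSC}. For the outer version, consider
\begin{equation}\label{ode}
\dot x(t)=F(x(t),\omega(t))
\end{equation}
on $\R^d$ with the maximum norm. The controls $\omega$ are measurable with values in a compact set $U\subset\R^p$. The map $F$ is continuous, and it is locally Lipschitz in $x$, uniformly in $u$. Let $Q$ be a nonempty compact controlled invariant set with open $\eps$-neighborhood $N_\eps(Q)$, and let $f\in C(U,\R)$. The sets
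\[
Q^\eps_\tau(\omega):=\{x\in Q;\ \varphi(t,x,\omega)\in N_\eps(Q)\text{ for all }t\in[0,\tau]\}
\]
are open in $Q$. Give them the costs $\exp\int_0^\tau f(\omega(t))\,dt$. Using these sets and costs, define $a_\tau(\eps,f,Q)$, $a^*_\tau(\eps,f,Q)$ and $J_\tau(\eps,\nu,f)$ as in Section \ref{S2}. The outer invariance pressure is
\[
P_{out}(f,Q)=\lim_{\eps\to0}\limsup_{\tau\to\infty}\frac1\tau\log a_\tau(\eps,f,Q).
\]
We write $\underline P_{out}(f,Q)$ if the limit inferior is used instead. In the following variational formula the measure may depend on the time horizon.

\begin{theorem}
For systems of the form (\ref{ode}) the following assertions hold.

(i) $P_{out}(f,Q)=\lim_{\eps\to0}\limsup_{\tau\to\infty}\frac1\tau\sup_{\nu\in\mathcal M(Q)}J_\tau(\eps,\nu,f)$.

(ii) $P_{out}(f^{\times k},Q^k)=kP_{out}(f,Q)$ for all $k\in\mathbb N$.

(iii) $\underline P_{out}(f_1,Q_1)\le P_{out}(f_1\times f_2,Q_1\times Q_2)-P_{out}(f_2,Q_2)\le P_{out}(f_1,Q_1)$.
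\end{theorem}

\begin{proof}
Let $\eps\le1$, and let $L$ be a Lipschitz constant in $x$ on a ball containing the closure of $N_2(Q)$. Suppose that $z\in Q_\tau^\eps(\omega)$, $x\in Q$ and $\|x-z\|\le\eps e^{-L\tau}$. Then Gronwall's inequality gives $x\in Q^{2\eps}_\tau(\omega)$. The set $Q$ has an $\eps e^{-L\tau}$-dense subset with at most $(Ke^{L\tau}/\eps)^d$ points, where $K$ depends only on $Q$. Hence all the pressures are finite, and Lemma \ref{greedy}(i) yields
\begin{equation}\label{outer}
a^*_\tau(2\eps,f,Q)\le a_\tau(2\eps,f,Q)\le K_\eps(1+\tau)\,a^*_\tau(\eps,f,Q)
\end{equation}
with $K_\eps$ independent of $\tau$. So $a_\tau$ may be replaced by $a_\tau^*$ in the definitions of $P_{out}$ and $\underline P_{out}$.

Apply Lemma \ref{dual} with the costs divided by $a_\tau^*(\eps,f,Q)$. Arguing as at the end of the proof of Theorem \ref{frostman}, we obtain
\[
\log a^*_\tau(\eps,f,Q)\le\sup_\nu J_\tau(\eps,\nu,f)\le1+\log a^*_\tau(\eps,f,Q).
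\]
This proves (i). Since $N_\eps(Q_1\times Q_2)=N_\eps(Q_1)\times N_\eps(Q_2)$, Lemma \ref{slice} and (\ref{outer}) give (iii). Repeated use of Lemma \ref{slice} gives
\[
a_\tau^*(\eps,f,Q)^k\le a_\tau(\eps,f^{\times k},Q^k)\le a_\tau(\eps,f,Q)^k,
\]
and (ii) follows.
\end{proof}

Now let $r_{inv}(\tau,Q)$ be the least number of controls needed to keep every point of $Q$ in $Q$ itself on $[0,\tau]$. The strict invariance entropy is
\[
h_{inv}(Q):=\limsup_{\tau\to\infty}\frac1\tau\log r_{inv}(\tau,Q).
\]
Here no safety margin is available, and smoothness does not restore the product rule. A thin target set that forces the control to follow stored symbols was used by Yao \cite{Yao} to separate strict from outer invariance entropy. We combine this device with the sparse sets of Section \ref{S4}.

\begin{theorem}
For every $h>0$ there are a $C^\infty$ control-affine system on $\R/\mathbb Z\times\R^2$, whose control range is a compact interval, and a compact controlled invariant set $Q$ with empty interior such that $h_{inv}(Q^k)=h$ for all $k\in\mathbb N$.
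\end{theorem}

\begin{proof}
Take $b$, $m$, $\mathcal T$ and $\pi$ from Section \ref{S4}. Words are formed from the letters $1,\dots,m$. Choose a smooth $1$-periodic function $\chi$ that is positive on $(0,\frac12)$ and zero on $[\frac12,1]$, such that $\lambda(t):=\exp(-\int_0^t\chi)$ satisfies $\lambda(1)<1/(2m+2)$. Consider the system
\[
\dot\theta=1,\qquad\dot y=\chi(\theta)(\omega-y),\qquad\dot z=\chi'(\theta)\,\omega,\qquad\omega(t)\in[1,m].
\]
The control has no effect while $\theta\in[\frac12,1]$. For a letter $u$, the solution from $(0,y,0)$ with $\omega\equiv u$ is the arc
\[
\Gamma_{y,u}(t)=\big(t,\ u+\lambda(t)(y-u),\ u\chi(t)\big),\qquad t\in[0,1].
\]
It ends in $(0,g_u(y),0)$, where $g_u(y):=u+\lambda(1)(y-u)$. For $v=(u_0,\dots,u_{n-1})$ put $g_v:=g_{u_{n-1}}\circ\dots\circ g_{u_0}$.

\underline{Step 1:} We construct $Q$. Let $D:=[-1,m]$. Since $g_u(D)\subset D\cap(u-\frac12,u+\frac12)$, these intervals are pairwise disjoint and do not meet $[-1,0]$. The sets $D_n:=\bigcup_{|v|=n}g_v(D)$ decrease to a Lebesgue null set $D_\infty$. It follows that $(v,W)\mapsto g_v(-\pi(W))$ is injective, and that this point lies in $D_{|v|}\setminus D_{|v|+1}$. Allowing $v$ to be empty, define
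\[
Y:=D_\infty\cup\{g_v(-\pi(W));\ W\in\mathcal T,\ v\text{ avoids }W\}.
\]
Each $Y\cup D_n$ is a finite union of compact sets, so $Y=\bigcap_n(Y\cup D_n)$ is compact. It is a null set and hence contains no interval. It has the following two properties.

(A) One has $g_v(-\pi(W))\in Y$ if and only if $v$ avoids $W$.

(B) For every $y\in Y$ there is $W_y\in\mathcal T$ such that $g_w(y)\in Y$ whenever $w$ avoids $W_y$.

Indeed, (A) follows from injectivity. For (B), take $W_y=v^{-1}W$ if $y=g_v(-\pi(W))$, and $W_y=\emptyset$ if $y\in D_\infty$.

Let $Q$ be the union of all arcs $\Gamma_{y,u}$ with $y\in Y$ and $g_u(y)\in Y$. This is a compact null set. By (B) and $m>b$, every $y\in Y$ admits such a letter $u$. Therefore $Q$ is controlled invariant, and its fiber over $\theta=0$ is $Y\times\{0\}$.

\underline{Step 2:} We prove the lower bound. Suppose that $\omega$ keeps $(0,y_0,0)$ in $Q$ on $[0,1]$. On $(0,\frac12)$ the continuous function $z(t)/\chi(t)$ takes values in $\{1,\dots,m\}$, so it is a constant $u$. The continuous function $u+(y(t)-u)/\lambda(t)$ takes values in $Y$, so it is constant and equal to $y_0$. The equation for $y$ then gives $\omega=u$ almost everywhere on $(0,\frac12)$. Hence the state at time $1$ is $(0,g_u(y_0),0)$, and $g_u(y_0)\in Y$.

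Consequently, a control that keeps $(0,-\pi(W),0)$ in $Q$ on $[0,n]$ is almost everywhere constant on each interval $(j,j+\frac12)$, $0\le j<n$. By (A), these constants form a word that avoids $W$. Lemma \ref{sparse}(ii) gives $r_{inv}(n,Q^k)\ge r_{inv}(n,Q)\ge b^n$.

\underline{Step 3:} We prove the upper bound. Let $x=\Gamma_{y,u}(t_0)\in Q$ with $t_0\in[0,1)$. Put $s:=\frac12$ if $t_0\le\frac12$, and $s:=0$ otherwise. Let $w=(w_0,\dots,w_{n-1})$ avoid $W_{g_u(y)}$. Apply the control that equals $u$ on $[0,s)$ and $w_j$ on $[s+j,s+j+1)$. All its switches occur while $\theta\in[\frac12,1]$. So the solution follows the rest of $\Gamma_{y,u}$ and then the arcs prescribed by $w$. By (B), it stays in $Q$ on $[0,n]$.

By (\ref{avoid}), a strongly $(n,[-1,2]^k)$-spanning set for $k$ copies of the system in Theorem \ref{example} contains, for any $k$ sparse sets, a $k$-tuple of words avoiding them. For each copy there are $2m$ choices of $(u,s)$. Hence
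\[
r_{inv}(n,Q^k)\le(2m)^k\,a_n(\mathbf 0,[-1,2]^k).
\]
The right-hand side has growth rate $h$ by Theorem \ref{example}(i). Since $r_{inv}(\tau,Q^k)$ is nondecreasing in $\tau$, the assertion follows.
\end{proof}

\end{document}
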